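\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\allowdisplaybreaks

\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\bX}{\mathbf X}
\newcommand{\dirac}{\boldsymbol\delta}
\newcommand{\lead}{\operatorname{lead}}

\title{\bf Extreme Value Analysis Below a Fixed Ceiling:\\
What a Positive Autoregression Reveals\\ About Its Deleted Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a heavy-tailed time series from which every value above a fixed ceiling has been deleted. The remaining values keep their order, but neither the number nor the positions of the deleted values are recorded. For independent data nothing can then be learned about the tail. We consider instead a stationary autoregression with unknown nonnegative coefficients, the first of them positive. Its innovations are nonnegative, have a finite moment of some positive order, and have a density bounded away from zero below the ceiling. We prove that the law of the retained series determines the entire model. Suppose further that the innovation tail is $cz^{-\alpha}(1+O(z^{-\beta}))$ with $0<\beta<\min(1,\alpha)$. From $n$ retained values we estimate the tail index with error $R_n^{-\beta+o(1)}$ and the number of deleted values with relative error $R_n^{-\alpha-\beta+o(1)}$, where $R_n=\exp\sqrt{\log(1/\lambda)\log n}$ and $\lambda$ is the dominant autoregressive root. Both rates are minimax optimal, the lower bounds being attained by first-order models. We also obtain asymptotically exact prediction intervals for the largest deleted value.
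\end{abstract}

\section{Introduction}\label{sec:intro}

Heavy-tailed data are usually modeled by a distribution $F$ for which
\begin{equation}\label{eq:hall}
1-F(z)=cz^{-\alpha}\bigl(1+O(z^{-\beta})\bigr),\qquad z\to\infty,
\end{equation}
or by a more general regularly varying distribution. The tail index $\alpha$ is estimated from the largest observations. For a complete independent sample of size $n$ the best rate is $n^{-\beta/(2\beta+\alpha)}$ (Hall and Welsh \cite{HW}).

Zou, Davis and Samorodnitsky \cite{ZDS} asked what remains possible when an unknown number of the largest observations is absent. They proved a functional limit theorem for the Hill estimator of the remaining data, and used it to estimate $\alpha$ together with the number of missing values. Xu, Davis and Samorodnitsky \cite{XDS} and Beirlant, Bladt, Maribe and Verster \cite{BBMV} developed the asymptotic theory of such estimators. In this line of work the missing values are a vanishing fraction of the sample, so the observed values still reach far into the tail.

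An instrument with a fixed range, or a rule that withholds all records above a fixed size, removes a positive fraction of the data. The tail is then never seen, however long one observes. For independent data the retained values depend on $F$ only through its conditional law below the ceiling. That law is compatible with every tail index and every proportion of missing values, unless a parametric form is imposed on the visible range, as in Aban, Meerschaert and Panorska \cite{AMP}.

We show that serial dependence can remove this obstruction. We work with autoregressions whose coefficients and innovations are nonnegative, a standard model for positive heavy-tailed series (Davis and McCormick \cite{DM}, Feigin and Resnick \cite{FR}). The first coefficient is assumed positive, and the innovation density is assumed bounded away from zero below the ceiling. All values above the ceiling are deleted, and the gaps are closed up without a mark. Under a moment condition of arbitrarily small order, the law of what is left determines the coefficients and the whole innovation distribution. In particular, it determines how much was deleted and whether the tail is heavy or light, the two questions raised in \cite{ZDS}.

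We also determine how fast this information accumulates. With $\lambda$ the dominant root of the autoregression, the relevant scale for $n$ retained values is
\begin{equation}\label{eq:Rn}
R_n=\exp\sqrt{\log(1/\lambda)\,\log n}.
\end{equation}
If the innovations satisfy Eq.~\ref{eq:hall} with $\beta<\min(1,\alpha)$, the minimax error for $\alpha$ is $R_n^{-\beta+o(1)}$. This is the bias of an observer who sees the distribution up to height $R_n$ and no further. The rate is slower than every power of $n$, but faster than every power of $\log n$. It therefore suffices to predict the largest deleted value, which is of order $n^{1/\alpha}$, from data that are bounded.

Earlier work on incompletely observed series makes different assumptions. In censored autoregression (Zeger and Brookmeyer \cite{ZB}) the dates of the censored values are known and the innovation law is parametric. Barsotti, De Castro, Espinasse and Rochet \cite{BDER} recover a finite transition matrix with known zero entries from observations separated by unknown gaps, but their gaps are independent and identically distributed. Our gaps are produced by the very part of the state space that is to be reconstructed. We know of no earlier identification result or minimax rate for this problem. Our main tool is a discrete, truncated form of a martingale that Novikov and Kordzakhia \cite{NK} used to study first passage times.

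Section~\ref{sec:main} describes the model and states the main results. Section~\ref{sec:est} constructs the estimators. Section~\ref{sec:app} applies the results to the deleted maximum and to the removal of order statistics. The proofs are in the Appendix.

\section{Identification and Minimax Rates}\label{sec:main}

Let $(X_t)$ be the stationary solution of
\begin{equation}\label{eq:ar}
X_t=\phi_1X_{t-1}+\dots+\phi_pX_{t-p}+Z_t,
\end{equation}
where the $Z_t$ are independent copies of a random variable $Z\ge0$. A \emph{model} $M$ consists of $\boldsymbol\phi=(\phi_1,\dots,\phi_p)$ and the law of $Z$. Both are unknown. We choose the unit so that the ceiling is $1$, and assume, for some $B\ge2$,
\begin{description}
\item[(C1)] $\phi_1\ge1/B$, $\ \phi_2,\dots,\phi_p\ge0$ and $\phi_1+\dots+\phi_p\le1-1/B$;
\item[(C2)] $P(Z\in A)\ge|A|/B$ for all Borel sets $A\subset[0,1]$, where $|A|$ is Lebesgue measure.
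\end{description}
The dominant root is the unique $\lambda\in(0,1)$ with $\sum_i\phi_i\lambda^{-i}=1$. For a first-order model, $\lambda=\phi_1$.

Let $Y_1,Y_2,\dots$ be the subsequence of $X_1,X_2,\dots$ formed by the values that do not exceed $1$. The data are $Y_1,\dots,Y_n$. The number $m_n$ of values deleted before $Y_n$ is not observed. It satisfies $m_n/n\to\delta=P(X_0>1)/P(X_0\le1)$, and $\delta$ may be large.

The first result does not require regular variation.

\begin{theorem}\label{thm:id}
Suppose that two models satisfy \textup{(C1)} and \textup{(C2)}, and that their innovations have a finite moment of some positive order. If the sequence $(Y_i)_{i\ge1}$ has the same law under both, then they have the same coefficients and the same innovation distribution on $[0,\infty)$.
\end{theorem}

For rates we need a second-order condition. Fix $0<\alpha_1<\alpha_2$ and $0<\beta<\min(1,\alpha_1)$, and assume
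\begin{description}
\item[(C3)] $|P(Z>z)-cz^{-\alpha}|\le Bz^{-\alpha-\beta}$ for all $z\ge1$, for some $\alpha\in[\alpha_1,\alpha_2]$ and $c\in[1/B,B]$.
\end{description}
The exponent $\beta$ plays the role of $-\alpha\rho$ in \cite{ZDS}. Let $\cM$ be the class of models satisfying (C1)--(C3). We take $B\ge\max(\alpha_2+2,\,2^{\alpha_2+1}/\alpha_1)$, so that the innovation laws $P(Z>z)=(1+z)^{-\alpha}$ are included. Absolute values of Cauchy and Student variables are also covered for suitable constants. Recall that $R_n$ is given by Eq.~\ref{eq:Rn} and depends on the model through $\lambda$.

\begin{theorem}\label{thm:rate}
\textbf{\textup{(a)}} The estimators $\hat\alpha_n,\hat c_n,\hat m_n$ of Section~\ref{sec:est} satisfy, for every $\eta>0$,
\begin{align*}
\sup_{M\in\cM}P_M\bigl(|\hat\alpha_n-\alpha|+|\hat c_n-c|>R_n^{-\beta+\eta}\bigr)&\to0,\\
\sup_{M\in\cM}P_M\bigl(|\hat m_n-m_n|>nR_n^{-\alpha-\beta+\eta}\bigr)&\to0.
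\end{align*}
\textbf{\textup{(b)}} Fix $\lambda\in[1/B,1-1/B]$ and $\alpha_0\in(\alpha_1,\alpha_2]$. Let $\cM_\lambda$ consist of the models in $\cM$ with $\boldsymbol\phi=(\lambda,0,\dots,0)$. For all estimators $\check\alpha_n,\check m_n$ based on $Y_1,\dots,Y_n$ and every $\eta>0$,
\begin{align*}
\liminf_{n\to\infty}\ \sup_{M\in\cM_\lambda}P_M\bigl(|\check\alpha_n-\alpha|>R_n^{-\beta-\eta}\bigr)&\ge\tfrac12,\\
\liminf_{n\to\infty}\ \sup_{M\in\cM_\lambda,\ \alpha=\alpha_0}P_M\bigl(|\check m_n-m_n|>nR_n^{-\alpha-\beta-\eta}\bigr)&\ge\tfrac12.
\end{align*}
\end{theorem}

\begin{remark}
The exponents do not depend on the proportion of deleted values. Since part (b) holds with $\boldsymbol\phi$ known, ignorance of the coefficients does not change them either. Part (b) does not exclude faster rates near a particular model of order greater than one.
\end{remark}

\begin{remark}
The proof of part (b) produces models with different tail indices and exactly the same law of $X_0$ given $X_0\le1$. Thus the marginal law of the retained values, which is what a Hill plot summarizes, does not identify $\alpha$.
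\end{remark}

The reason for these results is easiest to see when $p=1$. Let $w$ have stationary mean zero and vanish above the ceiling. Deleted values contribute nothing to the sum $\sum_{t\ge0}E[w(X_t)\mid X_0=x]$, so this function of $x$ can be computed, up to a constant, from the retained series. Its $t$th term depends on $x$ only through $\lambda^tx$. The lost time index therefore reappears as a scale in $x$, and the terms can be separated by interpolation at the nodes $1,\lambda,\lambda^2,\dots$. Separating $k$ terms multiplies the sampling error $n^{-1/2}$ by about $\lambda^{-k^2/2}$. So about
\begin{equation}\label{eq:kn}
k_n=\sqrt{\log n/\log(1/\lambda)}
\end{equation}
terms can be recovered, and the last of them carries information on innovations of size $\lambda^{-k_n}=R_n$.

\section{Parameter Estimation}\label{sec:est}

Put $a=B^{-p}$ and $q=P(X_0\le a)$. Call a time $t$ \emph{low} if $X_t\le a$. By (C1), $X_{t-i}\le B^iX_t$. Hence at a low time the block $\bX_t=(X_t,\dots,X_{t-p})$ lies in $[0,1]^{p+1}$, and none of its entries has been deleted. Let $\xi_1,\xi_2,\dots$ be the successive blocks $(Y_i,\dots,Y_{i-p})$ with $i>p$ and $Y_i\le a$. They form a Markov chain, namely $(\bX_t)$ watched at its low times. Its stationary law is that of $\bX_0$ given $X_0\le a$.

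Let $d=2p+2$, $L=\log^2n$ and $K=\lceil L\rceil$. Write $F_{M,i}$ for the joint distribution function on $\mathbb R^d$ of two blocks $i$ steps apart in the stationary version of this chain, and define
\[
\rho_n(M,\tilde M)=\sum_{i=0}^K\int_{[0,2]^d}|F_{M,i}(x)-F_{\tilde M,i}(x)|\,dx .
\]
Let $\hat F_i$ be the empirical distribution function of the pairs $(\xi_j,\xi_{j+i})$, $1\le j\le\lfloor n/\log n\rfloor$. Define $\rho_n(\hat F,\tilde M)$ by putting $\hat F_i$ in place of $F_{M,i}$. If the record contains too few blocks, the estimators are defined arbitrarily.

We use a minimum distance estimator. Fix a $\rho_n$-dense sequence in $\cM$, which exists because $L^1$ is separable. Let $\hat M_n$ be its first member with
\[
\rho_n(\hat F,\hat M_n)\le\inf_{\tilde M\in\cM}\rho_n(\hat F,\tilde M)+n^{-1/2},
\]
and let $\hat\alpha_n,\hat c_n,\hat q_n$ be the values of $\alpha,c,q$ in $\hat M_n$. With $N_n=\#\{i\le n:Y_i\le a\}$, set
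\[
\hat m_n=N_n/\hat q_n-n .
\]
The procedure uses only the constants that define $\cM$. Its purpose is to establish what is attainable, and we make no claim about its computational cost or its accuracy in samples of moderate size.

\section{Applications}\label{sec:app}

\subsection{The Largest Deleted Value}

A main concern about missing extremes is that they cause risk to be understated \cite{XDS}. Let $X_n^*=\max_{t\le n+m_n}X_t$. With probability tending to one this is the largest deleted value.

\begin{corollary}\label{cor:max}
For every $M\in\cM$, the variable $\hat c_n(n+\hat m_n)(X_n^*)^{-\hat\alpha_n}$ converges in distribution to a standard exponential variable. Hence, for $0<y_1<y_2$,
\[
P_M\left(\Bigl[\frac{\hat c_n(n+\hat m_n)}{y_2}\Bigr]^{1/\hat\alpha_n}\le X_n^*\le
\Bigl[\frac{\hat c_n(n+\hat m_n)}{y_1}\Bigr]^{1/\hat\alpha_n}\right)\to e^{-y_1}-e^{-y_2}.
\]
\end{corollary}

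\subsection{Removal of Order Statistics}

Suppose that the largest $\lfloor\theta N\rfloor$ of $X_1,\dots,X_N$ are removed, as in \cite{ZDS}, but with $\theta$ fixed. If $\theta<P(X_0>1)$, then with probability tending to one every value below $1$ survives. Following the idea of artificial removal in \cite{ZDS}, we may delete the remaining values above $1$ ourselves. This leaves $Y_1,\dots,Y_n$ with $n$ proportional to $N$, so the bound for $\hat\alpha_n$ and $\hat c_n$ in Theorem~\ref{thm:rate}(a) applies. Lowering the ceiling and changing the unit preserves (C1)--(C3) with a larger $B$. Every fixed $\theta<1$ is covered in this way.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{theorem}{0}

Sections~\ref{app:pre}--\ref{app:id} use only (C1), (C2) and a bound on $EZ^\beta$ for some $\beta\in(0,1)$. Such a bound follows from (C3). The letter $C$ denotes positive constants that are uniform over the models under consideration, and $n$ is large. We write $A\lessapprox A'$ if $|A|\le n^{o(1)}A'$, uniformly in the models and in the stated ranges of the other variables. Quantities belonging to a second model $\tilde M$ carry a tilde.

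\subsection{Preliminaries}\label{app:pre}

By (C1), $1/B\le\lambda\le(1-1/B)^{1/p}$. Put
\[
v_i=\sum_{l>i}\phi_l\lambda^{i-l},\qquad V(x_0,\dots,x_p)=\sum_{i=0}^{p-1}v_ix_i,\qquad V_t=V(\bX_t).
\]
Then $v_0=1$, $0\le v_i\le1$ and $\lambda v_{i-1}=\phi_i+v_i$. Consequently
\begin{equation}\label{eq:V}
V_t=\lambda V_{t-1}+Z_t,\qquad X_t\le V_t\le X_t/a,\qquad EV_0^\beta\le C .
\end{equation}
Thus $V_t\le1$ at low times and $V_t>a$ at all other times. By the implicit function theorem, $\lambda$ and the $v_i$ are Lipschitz functions of $\boldsymbol\phi$. We write $E^a$ for expectation given $X_0\le a$. Under $E^a$ the low blocks are numbered from $\xi_0=\bX_0$.

\begin{lemma}\label{lem:basic}
\textup{(i)} $P(V_0\le x)\ge\exp(-C\log^2x)$ for $0<x\le1/2$. In particular, $q\ge1/C$.

\textup{(ii)} From any initial block, the law of the chain of low blocks after $i$ steps is within $Ce^{-i/C}$ of its stationary law in total variation. The stationary law dominates $1/C$ times Lebesgue measure on
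\[
\mathcal O=\{a/32<x_p<\dots<x_0<a/16\}.
\]

\textup{(iii)} Uniformly in the model, $m_n=\delta n+O_P(\sqrt n)$ and $N_n=q(n+m_n)+O_P(\sqrt n)$.
\end{lemma}

\begin{proof}
(i) Choose $r\le C\log(1/x)$ with $P(\lambda^rV_{-r}\le x/2)\ge1/2$, and require the $r$ subsequent innovations to be at most $(1-\lambda)x/2$. The bound follows from (C2).

(ii) Let $b=a^2/32$, suppose $V_0\le x$, and choose $r$ with $\lambda^rx\le b/2$. With probability bounded below, $Z_1,\dots,Z_{2r}\le(1-\lambda)b/2$, and then $V_t\le b$ for $r\le t\le2r$. On this event the $r$th low time after $0$ lies in $[r,2r]$.

If $V_t\le b$, all entries of $\bX_t$ are at most $a/32$. Each point of $\mathcal O$ is then the value of $\bX_{t+p+1}$ for suitable innovations in $[0,1]$, because the new values increase in time and $\sum\phi_i<1$. The Jacobian is one, and all these times are low. Taking $x=1$, we see that the $(r+p+1)$-step kernel of the low blocks dominates a fixed multiple of Lebesgue measure on $\mathcal O$. Doeblin's theorem gives (ii).

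(iii) The same argument minorizes a power of the kernel of $(\bX_t)$ on any set $\{V\le x\}$. Also $E[V_t^\beta\mid\bX_0]\le\lambda^{\beta t}V_0^\beta+C$. By Harris' theorem \cite{HM}, such a drift condition and a minorization on a sufficiently large level set imply geometric ergodicity in the norm weighted by $1+V^\beta$, with constants depending only on those in the two conditions. Hence the numbers of visits of $X_1,\dots,X_t$ to $[0,1]$ and to $[0,a]$ have variance at most $Ct$. Both counts are monotone in $t$, so Chebyshev's inequality gives (iii).
\end{proof}

For $\varphi\in C^d([0,1]^d)$ we have
\[
\varphi(y)=\sum_{S\subset\{1,\dots,d\}}(-1)^{|S|}\int_{[0,1]^S}\mathbf 1(y_S\le x_S)\,\partial_S\varphi(x_S,1_{S^c})\,dx_S .
\]
The integral over $[0,2]^d$ that defines $\rho_n$ includes all marginal distribution functions. Therefore
\begin{equation}\label{eq:ibp}
|E^a\varphi(\xi_0,\xi_i)-\tilde E^a\varphi(\xi_0,\xi_i)|\le C\|\varphi\|_{C^d}\,\rho_n(M,\tilde M),\qquad0\le i\le K .
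\end{equation}

\begin{lemma}\label{lem:coef}
$\sum_i|\phi_i-\tilde\phi_i|\le C\rho_n(M,\tilde M)$.
\end{lemma}

\begin{proof}
Let $\theta\in(0,2]$ be the left side. Put
\[
U=\theta^{-1}\sum_i(\phi_i-\tilde\phi_i)X_{-i},\qquad W=X_0-\sum_i\tilde\phi_iX_{-i}.
\]
Let $\chi\ge0$ be a fixed smooth function of $(X_{-1},\dots,X_{-p})$ that equals $1$ on $[0,a/16]^p$ and vanishes when some coordinate exceeds $a/8$. Let $\varphi(z)=(a/2-z)_+^{d+1}$ and
\[
A=q^{-2}\bigl\{E\chi\;E[\chi U\varphi(W)]-E[\chi U]\,E[\chi\varphi(W)]\bigr\}.
\]
If $\chi\ne0$, time $-1$ is low. If $\chi\varphi(W)\ne0$, time $0$ is low. So each of the four expectations, divided by $q$, is the mean of a smooth function of one low block. The same expression vanishes under $\tilde M$, where $W$ is independent of the past. By Eq.~\ref{eq:ibp}, $|A|\le C\rho_n$.

Under $M$ we have $W=Z_0+\theta U$, and $|\theta U|\le a/4$ where $\chi\ne0$. By (C2), the derivative of $\mu(y)=E\varphi(Z+y)$ is at most $-1/C$ for $|y|\le a/4$. With stars denoting an independent copy,
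\[
2q^2A=E\bigl[\chi\chi^*(U-U^*)(\mu(\theta U)-\mu(\theta U^*))\bigr]\le-\frac\theta C\,E[\chi\chi^*(U-U^*)^2].
\]
The last expectation is at least $1/C$ by Lemma~\ref{lem:basic}(i) and (ii).
\end{proof}

\subsection{Sums That Survive the Deletion}

Define
\[
\ell(s)=Ee^{-sZ},\qquad\Phi(s)=Ee^{-sV_0},\qquad G(s)=\frac q{\Phi(s)},\qquad\Psi(s)=e^{-as}G(s).
\]
By Eq.~\ref{eq:V}, $\Phi(s)=\ell(s)\Phi(\lambda s)$. Let $\mathbb D=\{u\in\mathbb C:|u-L|\le1/4\}$. Lemma~\ref{lem:basic}(i) gives $\Phi(s)\ge\exp(-C\log^2s)$ for real $s\ge2$. Splitting the expectation at $V_0=1$, we get for $u\in\mathbb D$
\[
|\Phi(u)-\Phi(L)|\le(e^{1/4}-1)\Phi(L)+2e^{1-L}\le\Phi(L)/2 .
\]
Since $|\ell|\le1$, we have $|\Phi(u\lambda^t)|\ge|\Phi(u)|$. Hence $G(u\lambda^t)$ is analytic on $\mathbb D$, and
\begin{equation}\label{eq:Gbound}
|\Psi(u\lambda^t)|\le|G(u\lambda^t)|\le2G(L)\lessapprox1,\qquad u\in\mathbb D,\ t\ge0 .
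\end{equation}

\begin{lemma}\label{lem:key}
Suppose $\rho_n(M,\tilde M)\le n^{-1/2}\log^4n$, and put
\[
T_j(u)=\sum_{t\ge0}\Bigl[(u\lambda^t)^j\Psi(u\lambda^t)-(u\tilde\lambda^t)^j\tilde\Psi(u\tilde\lambda^t)\Bigr].
\]
Then $T_j(u)-T_j(L)\lessapprox n^{-1/2}$ for $u\in\mathbb D$ and $1\le j\le(\log n)^{2/3}$.
\end{lemma}

\begin{proof}
\emph{Step 1: a martingale.} For $x\ge0$ let
\[
H_u(x)=\sum_{t\ge0}G(u\lambda^t)\bigl(e^{-u\lambda^tx}-1\bigr).
\]
This is the analogue of the function in Proposition~2 of \cite{NK}. By Eq.~\ref{eq:Gbound},
\begin{equation}\label{eq:Hbound}
|H_u(x)|\le CG(L)(Lx)^\beta,\qquad|H_u^{(j)}(x)|\le CG(L)(2L)^j\quad(j\ge1).
\end{equation}
Because $G(s)\ell(s)=G(\lambda s)$,
\[
E\bigl[G(s)(e^{-s(\lambda x+Z)}-1)\bigr]=G(\lambda s)(e^{-\lambda sx}-1)+G(\lambda s)-G(s).
\]
Summing over $s=u\lambda^t$ gives $EH_u(\lambda x+Z)=H_u(x)+q-G(u)e^{-ux}$. So with
\[
h=H_u-H_L,\qquad w(x)=G(u)e^{-ux}-G(L)e^{-Lx},
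\]
the process $h(V_t)+\sum_{0\le r<t}w(V_r)$ is a martingale.

Let $\tau$ be the $K$th low time after $0$. Kac's formula gives
\[
E^a\sum_{0\le t<\tau}(1+V_t^\beta)=K(1+EV_0^\beta)/q\le CK,
\]
which with Eq.~\ref{eq:Hbound} justifies optional stopping at $\tau$. At times that are not low, $|w(V_t)|\le3G(L)e^{-a(L-1)}$. By Lemma~\ref{lem:basic}(ii), $E^a[h(V_\tau)\mid\xi_0]$ differs from $h_*=E^ah(V_0)$ by at most $Ce^{-K/C}\sup_{[0,1]}|h|$. Both bounds are smaller than any power of $1/n$. Hence, for bounded $\psi$,
\begin{equation}\label{eq:green}
E^a\bigl[\psi(V_0)(h(V_0)-h_*)\bigr]=\sum_{i=0}^{K-1}E^a\bigl[\psi(V(\xi_0))\,w(V(\xi_i))\bigr]+O(\|\psi\|_\infty/n).
\end{equation}

\emph{Step 2: comparison of the models.} By Lemma~\ref{lem:coef}, $v_i-\tilde v_i\lessapprox n^{-1/2}$. Also $1/G(u)=E^ae^{-uV_0}+O(e^{-a(L-1)})$. Thus Eqs.~\ref{eq:ibp} and \ref{eq:Gbound} give $G(u)-\tilde G(u)\lessapprox n^{-1/2}$ on $\mathbb D$, and so $w-\tilde w\lessapprox n^{-1/2}$ on $[0,\infty)$.

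Write Eq.~\ref{eq:green} for $\tilde M$, and replace $\tilde E^a,\tilde V,\tilde w$ by $E^a,V,w$, keeping $\tilde h$ and $\tilde h_*$. By Eqs.~\ref{eq:ibp}--\ref{eq:Hbound}, this changes each side by $\lessapprox n^{-1/2}\|\psi\|_{C^d}$. Subtracting the result from Eq.~\ref{eq:green} yields
\begin{equation}\label{eq:weak}
E^a[\psi(V_0)\Delta(V_0)]\lessapprox n^{-1/2}\|\psi\|_{C^d},\qquad\Delta=h-h_*-\tilde h+\tilde h_* .
\end{equation}

\emph{Step 3: derivatives.} Let $Q$ be the Taylor polynomial of $\Delta$ at $a$ of degree $K^2$, and let $\|\cdot\|$ be the supremum norm on $[a/2,a]$. By Eq.~\ref{eq:Hbound}, $\|\Delta-Q\|\le1/n$. Markov's inequality for polynomials gives
\begin{equation}\label{eq:markov}
\|Q^{(j)}\|\le(CK^4)^j\|Q\| .
\end{equation}
In particular, $|Q|\ge\|Q\|/2$ on a subinterval of length $1/(CK^4)$.

Apply Eq.~\ref{eq:weak} with $\psi(x)=[(x-a/2)(a-x)]_+^{d+1}\,\overline{Q(x)}$. Then $\|\psi\|_{C^d}\lessapprox\|Q\|$. On $[a/2,a]$ the law of $V_0$ dominates $B^{-1}P(V_0\le a/2)\ge1/C$ times Lebesgue measure, and $V_0\le a$ implies that time $0$ is low. It follows that
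\[
K^{-C}\|Q\|^2\le E^a[\psi(V_0)Q(V_0)]\lessapprox n^{-1/2}\|Q\| ,
\]
so $\|Q\|\lessapprox n^{-1/2}$. For $j\le(\log n)^{2/3}$ we have $(CK^4)^j\lessapprox1$, and Eq.~\ref{eq:markov} gives $\Delta^{(j)}(a)=Q^{(j)}(a)\lessapprox n^{-1/2}$. Finally, $(-1)^j\Delta^{(j)}(a)=T_j(u)-T_j(L)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:id}}\label{app:id}

By Lemma~\ref{lem:basic}(ii), the law of $(Y_i)$ determines every $F_{M,i}$. So $\rho_n(M,\tilde M)=0$ for all $n$, and Lemma~\ref{lem:coef} gives $\boldsymbol\phi=\tilde{\boldsymbol\phi}$. The function $\Theta=\Psi-\tilde\Psi$ satisfies $|\Theta(s)|\le Ce^{-as/2}$ for $s>0$. Fix $j\ge1$ and put
\[
T_j^*(u)=\sum_{t\in\mathbb Z}(u\lambda^t)^j\Theta(u\lambda^t),\qquad u>0 .
\]
At real points of $\mathbb D$ we have $|T_j^*-T_j|\le1/n$. By Lemma~\ref{lem:key}, the oscillation of $T_j^*$ on the interval of radius $1/4$ about $\log^2n$ is at most $n^{-1/3}$ for large $n$. For large $y$, the interval $[y,y/\lambda]$ is covered by $O(y)$ overlapping intervals of this kind. The oscillation on it is therefore $O(ye^{-\sqrt{y-1}/3})$, which tends to zero. Since $T_j^*(\lambda u)=T_j^*(u)$, the function $T_j^*$ is constant.

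Now take $u_1,u_2>0$ with $u_1/u_2\notin\lambda^{\mathbb Z}$. Consider the signed measure with mass $s\Theta(s)$ at each $s\in u_1\lambda^{\mathbb Z}$ and mass $-s\Theta(s)$ at each $s\in u_2\lambda^{\mathbb Z}$. Its total variation has an exponential moment, and we have just shown that all its moments vanish. Hence it is zero, and $\Theta(u_1)=0$.

Thus $q/\Phi=\tilde q/\tilde\Phi$ on $(0,\infty)$. Letting $s\downarrow0$ gives $q=\tilde q$. So $\Phi=\tilde\Phi$, and $\ell(s)=\Phi(s)/\Phi(\lambda s)=\tilde\ell(s)$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}(a)}

By Lemma~\ref{lem:basic}(iii), the record contains enough low blocks with probability tending to one. By Lemma~\ref{lem:basic}(ii), the empirical distribution functions formed from the full sequence $(\xi_j)$ satisfy
\[
E|\hat F_i(x)-F_{M,i}(x)|^2\le C(i+1)\log n/n .
\]
So $E\rho_n(\hat F,M)\le Cn^{-1/2}(\log n)^{7/2}$, and $\rho_n(M,\hat M_n)\le n^{-1/2}\log^4n$ with probability tending to one, uniformly on $\cM$. Moreover,
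\[
\hat m_n-m_n=(n+m_n)(q/\hat q_n-1)+O_P(\sqrt n).
\]
It therefore suffices to prove a deterministic statement. If $M,\tilde M\in\cM$ and $\rho_n(M,\tilde M)\le n^{-1/2}\log^4n$, then for each fixed $\eta\in(0,1/4)$,
\begin{equation}\label{eq:modulus}
|\alpha-\tilde\alpha|+|c-\tilde c|\le L^CR_n^{-(1-2\eta)\beta},\qquad|q-\tilde q|\le L^CR_n^{-(1-2\eta)(\alpha+\beta)}.
\end{equation}
Indeed, $L^C=R_n^{o(1)}$ and $\eta$ is arbitrary.

\medskip\noindent\emph{Step 1: removing the constants $T_j(L)$.}
Let $I=\lceil\alpha_2\rceil+2$ and $J=\lfloor(1-\eta)k_n\rfloor$, with $k_n$ from Eq.~\ref{eq:kn}. For $0\le i\le I$ define
\[
\cW_i\varphi(s)=\frac1{J!}\frac{d^J}{ds^J}\bigl(s^{J+i}\varphi^{(i)}(s)\bigr).
\]
These operators resemble those of the Post--Widder inversion formula. They commute with dilations, satisfy $\cW_i\varphi=\cW_0(s^i\varphi^{(i)})$, and annihilate $s^{-1},\dots,s^{-J}$. For $\varphi$ analytic on $\mathbb D$, Cauchy's estimates give
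\[
|\cW_i\varphi(L)|\le(CL)^{J+I}\sup_{\mathbb D}|\varphi|\lessapprox\sup_{\mathbb D}|\varphi| .
\]
Fix $i$ and put $b_t=(\cW_i\Psi)(L\lambda^t)-(\cW_i\tilde\Psi)(L\tilde\lambda^t)$. By Eq.~\ref{eq:Gbound}, both terms of $b_t$ are $\lessapprox1$. Apply $\cW_i$ to $u^{-j}(T_j(u)-T_j(L))$ at $u=L$. Lemma~\ref{lem:key} and the bound $\sum_t|\lambda^{tj}-\tilde\lambda^{tj}|\le C|\lambda-\tilde\lambda|$ give
\begin{equation}\label{eq:gen}
\sum_{t\ge0}b_t\lambda^{tj}\lessapprox n^{-1/2},\qquad1\le j\le J .
\end{equation}

\medskip\noindent\emph{Step 2: interpolation.}
For $0\le k\le(1-2\eta)k_n$ let
\[
Q_k(y)=\frac y{\lambda^k}\prod_{0\le r<J,\ r\ne k}\frac{y-\lambda^r}{\lambda^k-\lambda^r}.
\]
This polynomial has degree $J$ and no constant term. Its denominator has absolute value at least $C^{-1}\prod_{r<J}\lambda^{\min(r,k)}$. So the absolute values of its coefficients sum to at most $C\lambda^{-J^2/2}\le Cn^{(1-\eta)^2/2}$.

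We have $Q_k(\lambda^k)=1$, and $Q_k(\lambda^t)=0$ for all other $t<J$. For $t\ge J$, the bound $|\lambda^t-\lambda^r|\le\lambda^r$ gives $|Q_k(\lambda^t)|\le C\lambda^{t-k}\prod_{k<r<J}\lambda^{r-k}$. Hence
\[
\sum_{t\ge J}|Q_k(\lambda^t)|\le C\lambda^{(J-k)^2/2}\lessapprox n^{-\eta^2/2}.
\]
Estimating $\sum_tb_tQ_k(\lambda^t)$ by Eq.~\ref{eq:gen}, and using $1-(1-\eta)^2\ge\eta^2$, we obtain
\begin{equation}\label{eq:horizon}
(\cW_i\Psi)(L\lambda^k)-(\cW_i\tilde\Psi)(L\tilde\lambda^k)\lessapprox n^{-\eta^2/2},\qquad0\le i\le I,\quad 0\le k\le(1-2\eta)k_n .
\end{equation}

\medskip\noindent\emph{Step 3: expansion of $\Psi$ at zero.}
Work in the half disc $\Re s>0$, $|s|<s_0$, where $s_0$ is a small constant. Let $O^*$ denote a bound that holds up to a factor $C[(|s|/\Re s)\log(1/|s|)]^C$. Say that an analytic function $\varphi$ has \emph{type} $\kappa$ if $\varphi(s)-\varphi(0)=O(|s|^\beta)$ and
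\[
s^i\varphi^{(i)}(s)=O^*(|s|^{\min(i,\alpha)})\quad(1\le i\le I),\qquad s^I\varphi^{(I)}(s)=\kappa s^\alpha+O^*(|s|^{\alpha+\beta}).
\]

The function $\ell$ has type $\kappa_0=(-1)^Ic\alpha\Gamma(I-\alpha)$. The first requirement follows from $EZ^\beta\le C$. The second follows from $E[Z^ie^{-\sigma Z}]\le C\sigma^{-(i-\alpha)_+}\log(1/\sigma)$ with $\sigma=\Re s$. For the third, insert $P(Z>z)=cz^{-\alpha}+O(z^{-\alpha-\beta})$, which is valid for all $z>0$, into
\[
E[Z^Ie^{-sZ}]=\int_0^\infty\frac d{dz}(z^Ie^{-sz})\,P(Z>z)\,dz .
\]

Suppose $\varphi$ has type $\kappa$ and $g$ is analytic near $\varphi(0)$. Then $g\circ\varphi$ has type $g'(\varphi(0))\kappa$, for small $s_0$. This follows from Fa\`a di Bruno's formula, because a partition $I=i_1+\dots+i_r$ with $r\ge2$ has $\sum_l\min(i_l,\alpha)\ge\alpha+\min(1,\alpha)>\alpha+\beta$. Applying this to the logarithm, summing over dilations, and applying it again to the exponential, we find that
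\[
\Psi(s)=q\exp\Bigl(-as-\sum_{t\ge0}\log\ell(\lambda^ts)\Bigr)\quad\text{has type}\quad\kappa=-\frac{q\kappa_0}{1-\lambda^\alpha}.
\]
Here $1/C\le|\kappa|\le C$.

The derivative of $\sum_{i<I}(-s)^i\Psi^{(i)}(s)/i!$ is $(-s)^{I-1}\Psi^{(I)}(s)/(I-1)!$. Integrating it along $[0,s]$ gives
\[
q=\sum_{i=0}^I\gamma_i\,s^i\Psi^{(i)}(s)+O^*(|s|^{\alpha+\beta}),\qquad
\gamma_i=\frac{(-1)^i}{i!}\ \ (i<I),\quad\gamma_I=\frac{(-1)^I}{(I-1)!\,\alpha}.
\]

To apply $\cW_0$ to these expansions, use
\[
\cW_0\varphi(s)=\frac1{2\pi\mathrm i}\oint\frac{\zeta^J\varphi(s\zeta)}{(\zeta-1)^{J+1}}\,d\zeta
\]
on the circle $|\zeta|=(1+1/J)|\zeta-1|$. On this circle $\Re\zeta\ge1/2$, $|\zeta|\le J+1$, $|\zeta-1|\ge1/3$ and $|\zeta/(\zeta-1)|^J\le e$. So $\cW_0$ enlarges an $O^*$ remainder by at most a fixed power of $J$. Also $\cW_01=1$ and $\cW_0s^\alpha=\binom{J+\alpha}Js^\alpha$. For real $s$ with $e^{-L}\le s<s_0/(J+1)$ we conclude that
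\begin{align}
\cW_I\Psi(s)&=\kappa\binom{J+\alpha}Js^\alpha\bigl(1+O(L^Cs^\beta)\bigr),\label{eq:exp1}\\
q&=\sum_{i=0}^I\gamma_i\,\cW_i\Psi(s)+O(L^Cs^{\alpha+\beta}).\label{eq:exp2}
\end{align}

\medskip\noindent\emph{Step 4: conclusion.}
Take $k=\lfloor(1-2\eta)k_n\rfloor$ and $s=L\lambda^k$, so that $s\asymp LR_n^{-(1-2\eta)}$. Both $(\tilde\lambda/\lambda)^k-1$ and the error in Eq.~\ref{eq:horizon} are smaller than any fixed power of $s$. Hence Eq.~\ref{eq:exp1}, applied to both models, gives
\[
\frac{\kappa\binom{J+\alpha}J}{\tilde\kappa\binom{J+\tilde\alpha}J}\,s^{\alpha-\tilde\alpha}=1+O(L^Cs^\beta).
\]
The same holds with $s/\lambda$ in place of $s$. Dividing the two relations gives $|\alpha-\tilde\alpha|\le L^Cs^\beta$. It follows that $|\kappa-\tilde\kappa|\le L^Cs^\beta$ and $s^{\tilde\alpha}\sim s^\alpha$.

Next subtract Eq.~\ref{eq:exp2} for the two models and use Eq.~\ref{eq:horizon}. Since $|\gamma_I-\tilde\gamma_I|\,|\cW_I\Psi(s)|\le L^Cs^{\alpha+\beta}$, we get $|q-\tilde q|\le L^Cs^{\alpha+\beta}$. Finally, $c$ is a Lipschitz function of $(\kappa,q,\alpha,\lambda)$. This proves Eq.~\ref{eq:modulus}. \qed

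\subsection{Proof of Theorem~\ref{thm:rate}(b)}

As in \cite{HW}, we compare two models with slightly different far tails. Here the difference must be compensated at all lower scales, so that it cancels in the retained series.

Write $\alpha=\alpha_0$ and $\omega_x(z)=(1+z)^{-x-1}$ for $z\ge0$. Let $M\in\cM_\lambda$ have innovation density $f=\alpha\omega_\alpha$ and stationary law $\pi$. We identify integrable functions with signed measures and write $\dirac_x$ for a point mass. Let $\mathsf D$ be the map on measures induced by $z\mapsto\lambda z$. The transition operator of $M$ is then $\mathsf P\sigma=f*\mathsf D\sigma$. Fix $\eta>0$ and put
\[
N=\lceil(1+\eta)k_n\rceil,\qquad R=2\lambda^{-N-1}\asymp R_n^{1+\eta},\qquad\varepsilon=R^{-\beta}/\log^2R .
\]

\medskip\noindent\emph{Step 1: a convolution algebra.}
Let $\omega_*=(\omega_{\alpha-\varepsilon}-\omega_\alpha)/\varepsilon$. Let $\mathcal A$ be the Banach space of functions $g=c_1\omega_\alpha+c_2\omega_*+r$ on $[0,\infty)$ with
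\[
\|g\|=|c_1|+|c_2|+\sup_z|r(z)|/\omega_{\alpha+\beta}(z)<\infty,
\]
and put $\lead g=c_1\omega_\alpha+c_2\omega_*$. We claim that, uniformly in large $n$,
\begin{equation}\label{eq:alg}
\|g*h\|\le C\|g\|\|h\|,\qquad\lead(g*h)=\Bigl(\int h\Bigr)\lead g+\Bigl(\int g\Bigr)\lead h .
\end{equation}
Let $\gamma=(\min(1,\alpha)-\beta)/3$ and $\|g\|=\|h\|=1$. Then $|g|,|h|\le C\omega_{\alpha-\gamma}$, so $\int y^{\beta+\gamma}|h(y)|\,dy\le C$. For $z\ge1$ and $y\le z/2$,
\[
|g(z-y)-g(z)|\le C\bigl[(y/z)z^{-\alpha-1+\gamma}+z^{-\alpha-\beta-1}\bigr]\le C(1+y^{\beta+\gamma})z^{-\alpha-\beta-1}.
\]
Also $|g(z)|\int_{z/2}^\infty|h|\le Cz^{-\alpha-\beta-1}$. Hence $\int_0^{z/2}g(z-y)h(y)\,dy=g(z)\int h+O(z^{-\alpha-\beta-1})$. Adding the symmetric term proves Eq.~\ref{eq:alg}, the range $z\le1$ being trivial.

Since $\mathsf D\omega_x(z)=\lambda^x(\lambda+z)^{-x-1}$, the operators $\mathsf D$ and $\mathsf P$ are uniformly bounded on $\mathcal A$, and $\lead\mathsf D\omega_x=\lambda^x\omega_x$ for $x\in\{\alpha,\alpha-\varepsilon\}$.

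\medskip\noindent\emph{Step 2: the alternative models.}
Take a Gevrey cutoff $\chi$ with $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[2,\infty)$ and $|\chi^{(j)}|\le C^{j+1}(j!)^2$. Put $\Pi(x)=\prod_{j=0}^N(1-\lambda^{j+x})$. We use one of two functions:
\begin{align*}
\text{Case 1:}\quad g_0(z)&=\frac d{dz}\left[\chi(z/R)\Bigl(\frac{z^{-\alpha+\varepsilon}}{\Pi(\alpha-\varepsilon)}-\frac{z^{-\alpha}}{\Pi(\alpha)}\Bigr)\right],\\
\text{Case 2:}\quad g_0(z)&=\varepsilon R^{-\alpha}\frac d{dz}\chi(z/R).
\end{align*}
In both cases the coefficients $c_1,c_2$ of $g_0$ are $O(\varepsilon)$. The remainder is $O(\varepsilon\log R)\,\omega_\alpha$ on $[0,2R]$ and $O(\varepsilon)\,\omega_{\alpha+\beta}$ beyond. So $\|g_0\|\le C\varepsilon R^\beta\log R\to0$. Define
\[
g=\prod_{j=1}^N(1-\lambda^j\mathsf P)\,g_0,\qquad\nu=\dirac_0+g,\qquad\tilde f=f*\mathsf D\nu*\nu^{-1}.
\]
The product of operators is uniformly bounded on $\mathcal A$, so $\|g\|\to0$. The convolution inverse $\nu^{-1}$ is therefore given by a Neumann series, and $\int\tilde f=1$ and $\|\tilde f-f\|\to0$. The function $g$ vanishes below $\lambda^NR=2/\lambda$. Hence $\mathsf D\nu-\dirac_0$ and $\nu^{-1}-\dirac_0$ are carried by $[2,\infty)$, and $\tilde f=f$ on $[0,2)$.

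In Case 1, $\int g_0=0$. Eq.~\ref{eq:alg} and the definition of $\Pi$ give
\[
\lead\tilde f=f-\lead\prod_{j=0}^N(1-\lambda^j\mathsf D)g_0=(\alpha-\varepsilon)\,\omega_{\alpha-\varepsilon}.
\]
In Case 2 all functions involved have $c_2=0$, so $\lead\tilde f=(1+o(1))f$ with a factor that does not depend on $z$.

In both cases $|\tilde f-\lead\tilde f|\le o(1)\,\omega_{\alpha+\beta}$. Thus, for large $n$, $\tilde f$ is a uniformly bounded probability density that satisfies (C2). It satisfies (C3) because $|(1+z)^{-x}-z^{-x}|\le xz^{-x-1}$ and $B\ge\alpha_2+2$. It therefore defines a model $\tilde M\in\cM_\lambda$, with $\tilde\alpha=\alpha-\varepsilon$ in Case 1 and $\tilde\alpha=\alpha$ in Case 2.

By construction the two transition operators are conjugate:
\begin{equation}\label{eq:conj}
\tilde{\mathsf P}(\nu^{-1}*\sigma)=\nu^{-1}*\mathsf P\sigma .
\end{equation}
So $\nu^{-1}*\pi$ is invariant for $\tilde{\mathsf P}$, and $\tilde\pi=(1+\int g)\,\nu^{-1}*\pi$. In particular, $\tilde\pi=(1+\int g)\pi$ on $[0,1]$, and $1+\tilde\delta=(1+\delta)/(1+\int g)$. In Case 2, $\int g=\varepsilon R^{-\alpha}\prod_{j=1}^N(1-\lambda^j)$. Hence
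\begin{equation}\label{eq:sep}
\alpha-\tilde\alpha=\varepsilon\quad\text{in Case 1},\qquad\delta-\tilde\delta\asymp\varepsilon R^{-\alpha}\quad\text{in Case 2}.
\end{equation}

\medskip\noindent\emph{Step 3: cancellation.}
For smooth $h$ with integrable derivatives, $(\mathsf Ph)'=\lambda^{-1}\mathsf P(h')$. Therefore
\[
g^{(j)}=\prod_{i=1}^N(1-\lambda^{i-j}\mathsf P)\,g_0^{(j)} .
\]
For $1\le j\le N$ one of the factors is $1-\mathsf P$. So $g^{(j)}=(\mathsf P-1)\zeta_j$ for an integrable $\zeta_j$ carried by $[2,\infty)$. For $j=N+1$, Leibniz' rule gives $\|g_0^{(N+1)}\|_1\le e^{CN\log N}R^{-N-1}$. As $\mathsf P$ is a contraction on $L^1$,
\[
\|g^{(N+1)}\|_1\le e^{CN\log N}\lambda^{(N+1)^2}\prod_{l=1}^N(1+\lambda^{-l})\le e^{CN\log N}\lambda^{N^2/2}=o(n^{-1/2}).
\]
Let $\mu$ be a difference of two probability measures on $[0,1]$. Expand $g(z-y)$ in $y$ to order $N$ and integrate against $\mu(dy)$. The term of order zero vanishes, and we obtain
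\begin{equation}\label{eq:cob}
\mu*g=(\mathsf P-1)\zeta+r,\qquad\|r\|_1\le2\|g^{(N+1)}\|_1=o(n^{-1/2}),
\end{equation}
with $\zeta$ and $r$ integrable and carried by $[2,\infty)$.

\medskip\noindent\emph{Step 4: the retained chains.}
Under $M$ and $\tilde M$ the sequence $(Y_i)$ is a Markov chain on $[0,1]$. Let $\mathsf k_x$ and $\tilde{\mathsf k}_x$ be its transition laws from $x$. Start $M$ at $x$, let $\tau=\min\{t\ge1:X_t\le1\}$, and put $\sigma=E_x\sum_{0\le t<\tau}\dirac_{X_t}$. This measure is finite, by the drift and minorization conditions in the proof of Lemma~\ref{lem:basic}. It equals $\dirac_x$ on $[0,1]$ and satisfies $(\mathsf P-1)\sigma=\mathsf k_x-\dirac_x$.

Apply Eq.~\ref{eq:cob} with $\mu=\mathsf k_x-\dirac_x$, and set $\tilde\sigma=\nu^{-1}*(\sigma+\zeta)$. Then $\tilde\sigma=\dirac_x$ on $[0,1]$, and by Eq.~\ref{eq:conj},
\begin{equation}\label{eq:bal}
(\tilde{\mathsf P}-1)\tilde\sigma=\nu^{-1}*(\mu+\mu*g-r)=\mathsf k_x-\dirac_x-\nu^{-1}*r .
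\end{equation}
For a Borel set $A\subset[0,1]$, let $h_A(y)$ be the probability that $\tilde M$, started at $y$, is in $A$ at its first visit to $[0,1]$, time $0$ included. The function $\tilde E_yh_A(X_1)-h_A(y)$ vanishes for $y>1$ and equals $\tilde{\mathsf k}_x(A)-\dirac_x(A)$ at $y=x$. Integrating $h_A$ against Eq.~\ref{eq:bal} therefore gives
\[
|\tilde{\mathsf k}_x(A)-\mathsf k_x(A)|\le\|\nu^{-1}*r\|_1\,\sup_{y>1}h_A(y).
\]

From above, the chain can enter $[0,1]$ only from $(1,1/\lambda]$. It then lands in $[\lambda,1]$, with density at most $\|\tilde f\|_\infty$. From any point of $(1,1/\lambda]$, two innovations below $(1-\lambda)/2$ lead into $[0,1]$. So the expected number of visits to $(1,1/\lambda]$ before entry is at most $C$, and $h_A(y)\le C|A\cap[\lambda,1]|$ for $y>1$. On the other hand, (C2) gives $\mathsf k_x(A)\ge|A\cap[\lambda,1]|/B$. Hence, uniformly in $x$ and $A$,
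\[
|\tilde{\mathsf k}_x(A)-\mathsf k_x(A)|\le o(n^{-1/2})\,\mathsf k_x(A).
\]
The Kullback--Leibler divergence of $\tilde{\mathsf k}_x$ from $\mathsf k_x$ is thus $o(1/n)$. By the chain rule and Pinsker's inequality, the conditional laws of $(Y_2,\dots,Y_n)$ given $Y_1=x$ are at total variation distance $o(1)$, uniformly in $x$.

Since $\|\tilde\pi-\pi\|_1\to0$ and $\|\tilde f-f\|_1\to0$, the two stationary series can be coupled to agree up to any fixed time with probability tending to one. So the laws of $Y_1$ also merge, and the laws of $(Y_1,\dots,Y_n)$ under $M$ and $\tilde M$ are at total variation distance $o(1)$.

Consequently the two error probabilities of any test between $M$ and $\tilde M$ sum to at least $1-o(1)$. By Eq.~\ref{eq:sep}, the tail indices differ by $R_n^{-(1+\eta)\beta+o(1)}$ in Case 1. In Case 2 the values of $\delta$ differ by $R_n^{-(1+\eta)(\alpha+\beta)+o(1)}$, while under each model $m_n/n$ is within $O_P(n^{-1/2})$ of its own $\delta$. As $\eta>0$ is arbitrary, both assertions follow. \qed

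\subsection{Proof of Corollary~\ref{cor:max}}

Write $X_t=\sum_{j\ge0}\psi_jZ_{t-j}$. By (C1), the $\psi_j$ are nonnegative, decay geometrically, and satisfy $\max_j\psi_j=\psi_0=1$. For such a moving average with $P(Z>z)\sim cz^{-\alpha}$, Davis and Resnick \cite{DR} show that
\[
P\Bigl(\max_{t\le N}X_t\le(cN)^{1/\alpha}x\Bigr)\to\exp(-x^{-\alpha}),\qquad x>0 .
\]
The maximum is monotone in $N$, and $(n+m_n)/n\to1+\delta$ in probability. Hence $c(n+m_n)(X_n^*)^{-\alpha}$ is asymptotically standard exponential, and $\log X_n^*=O_P(\log n)$. By Theorem~\ref{thm:rate}(a), $\hat c_n/c\to1$, $(n+\hat m_n)/(n+m_n)\to1$ and $(\hat\alpha_n-\alpha)\log n\to0$ in probability. Slutsky's lemma completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{AMP} Aban, I. B., Meerschaert, M. M. and Panorska, A. K. (2006). Parameter estimation for the truncated Pareto distribution. \emph{J. Amer. Statist. Assoc.} 101, 270--277.

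\bibitem{BDER} Barsotti, F., De Castro, Y., Espinasse, T. and Rochet, P. (2014). Estimating the transition matrix of a Markov chain observed at random times. \emph{Statist. Probab. Lett.} 94, 98--105.

\bibitem{BBMV} Beirlant, J., Bladt, M., Maribe, G. and Verster, A. (2023). Estimation of tail parameters with missing largest observations. \emph{Electron. J. Statist.} 17, 3728--3761.

\bibitem{DM} Davis, R. A. and McCormick, W. P. (1989). Estimation for first-order autoregressive processes with positive or bounded innovations. \emph{Stochastic Process. Appl.} 31, 237--250.

\bibitem{DR} Davis, R. A. and Resnick, S. I. (1985). Limit theory for moving averages of random variables with regularly varying tail probabilities. \emph{Ann. Probab.} 13, 179--195.

\bibitem{FR} Feigin, P. D. and Resnick, S. I. (1992). Estimation for autoregressive processes with positive innovations. \emph{Stochastic Models} 8, 479--498.

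\bibitem{HM} Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, 109--117. Birkh\"auser.

\bibitem{HW} Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.} 12, 1079--1084.

\bibitem{NK} Novikov, A. and Kordzakhia, N. (2008). Martingales and first passage times of AR(1) sequences. \emph{Stochastics} 80, 197--210. arXiv:0712.3468.

\bibitem{XDS} Xu, H., Davis, R. A. and Samorodnitsky, G. (2022). Handling missing extremes in tail estimation. \emph{Extremes} 25, 199--227.

\bibitem{ZB} Zeger, S. L. and Brookmeyer, R. (1986). Regression analysis with censored autocorrelated data. \emph{J. Amer. Statist. Assoc.} 81, 722--729.

\bibitem{ZDS} Zou, J., Davis, R. A. and Samorodnitsky, G. (2017). Extreme value analysis without the largest values: what can be done? arXiv:1712.07381.

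\end{thebibliography}
\end{document}
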